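# Almost Everywhere Image Convexity of Vector Problems on $\mathbb R^n$: Convexity of Finite Order Suffices, Strict Convexity Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex vector optimization problems with finitely many variables and a closed ordering cone with nonempty quasi interior. At a weak solution the associated generalized system is impossible, but its image need not be linearly separable from the cone. We ask how large the set of such exceptional solutions can be. For every image space, it is Lebesgue null if the scalarizations of the objective, normalized by their Lipschitz constants, locally share a modulus of convexity of power type. Strict convexity is not enough. For $n\ge2$ and $1\le p<\infty$, a $C^\infty$ strictly convex integrand can yield an $L^p$-valued problem whose exceptional solutions fill an arbitrarily large proportion of the unit cube. The example extends to every generating cone of the above kind with empty interior in a Banach space. Applications concern time-dependent criteria and vector variational inequalities.

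**Keywords** Image convexity · Generalized system · Quasi interior · Linear scalarization · Nikodym set

**Mathematics Subject Classification** 90C29 · 90C46 · 28A75

## 1 Introduction

In image space analysis [1], the optimality of a point $y$ is expressed as the impossibility of a generalized system depending on $y$. Multipliers then come from a hyperplane separating the image of the system from a cone. The system is called image convex if such a hyperplane exists for every $y$ at which it is impossible [2, 3].

Li and Mastroeni [3] studied this property for infinite dimensional images, using the quasi relative interior [4]. When the cone has empty interior, their Theorems 4.3 and 5.2 require, besides convexity, that $0\notin\operatorname{qi}[\operatorname{cl}\operatorname{cone}\mathcal E]$, where $\mathcal E$ is the extended image at $y$. For convex problems this hypothesis is equivalent to the separation itself [3, Proposition 4.2], and it can fail even for strongly convex quadratic criteria. We therefore ask: *for how many values of $y$ does it fail?*

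We study this question for a vector problem on a convex subset of $\mathbb R^n$, with a fixed closed ordering cone whose quasi interior is nonempty.

- If the objective is convex of finite order (Definition 2.2), separation holds at almost every weak solution (Theorem 3.1). No differentiability and no further assumption on the cone or the image space is needed.
- For $n\ge2$, finite order cannot be replaced by an arbitrary positive modulus of convexity, even for $C^\infty$ data. Separation may then fail on all but an arbitrarily small part of the feasible set (Theorems 4.1 and 4.2).

Earlier work on the quasi relative interior gives separation criteria at a prescribed point, calculus rules and counterexamples [3–8]. The closest global results are the Arrow–Barankin–Blackwell theorem [9] and its infinite dimensional extensions (see, e.g., [10, 11]), which give topological density of properly efficient points. For smooth strongly convex problems with finitely many criteria, the topology of the solution set is studied in [12]. We know of no earlier result on the measure of the exceptional set for infinitely many criteria. Theorem 3.1 is an almost everywhere counterpart of the density theorems.

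A ray issues from every interior exceptional solution and, under strict convexity, meets no other solution. This does not force measure zero, as Nikodym's sets [13] show. Our positive result uses in addition the transitivity of the order, through a double counting argument. Our counterexample realizes a set of Nikodym type as a set of solutions. Its subdivision into thin triangles is in the spirit of the classical constructions in [13, 14]. Other smooth convex counterexamples obtained by prescribing level sets can be found in [15].

Section 2 fixes the setting. Sections 3 and 4 contain the positive and the negative results, and Section 5 gives applications.

## 2 Preliminaries

We write $\|x\|$ for the Euclidean norm, $B(x,\rho)$ for a closed ball, and $|A|$ for Lebesgue measure.

Let $\mathcal Y$ be a Hausdorff locally convex space and $C\ne\mathcal Y$ a closed convex cone. We assume throughout that its quasi interior
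$$\operatorname{qi}C:=\{c\in C:\operatorname{cl}\operatorname{cone}(C-c)=\mathcal Y\}$$
is nonempty, so that it equals the quasi relative interior. Let $C^*$ be the dual cone and $\Theta:=C^*\setminus\{0\}$. By the Hahn–Banach theorem,
$$c\in\operatorname{qi}C\iff\langle\theta,c\rangle>0\quad\forall\theta\in\Theta.\tag{1}$$
In particular, $\Theta$ is convex and $\Theta+C^*\subseteq\Theta$. For $C=L^p_+(0,1)$ with $1\le p<\infty$, the quasi interior consists of the a.e. positive functions [4].

Let $K\subseteq\mathbb R^n$ be convex with nonempty interior. Let $f:K\to\mathcal Y$ be $C$-convex, that is, $f_\theta:=\langle\theta,f(\cdot)\rangle$ is convex for every $\theta\in\Theta$. As in [3, Section 5.1], $y\in K$ is a *weak solution* if the system
$$F(x;y):=f(y)-f(x)\in\operatorname{qi}C,\qquad x\in K,\tag{2}$$
is impossible. The image $F(K;y)$ is linearly separable from $\operatorname{qi}C$ iff $y$ minimizes $f_\theta$ on $K$ for some $\theta\in\Theta$.

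**Definition 2.1** A weak solution $y$ is *exceptional* if $F(K;y)$ and $\operatorname{qi}C$ are not linearly separable.

Thus (2) is image convex iff there are no exceptional solutions.

**Definition 2.2** Let $U\subseteq K$ be convex and $\omega:(0,\infty)\to(0,\infty)$. We say that $f$ *has modulus $\omega$ on $U$* if, for every $\theta\in\Theta$, there is $L_\theta>0$ such that $f_\theta$ is $L_\theta$-Lipschitz on $U$ and
$$\frac{f_\theta(a)+f_\theta(b)}2-f_\theta\Big(\frac{a+b}2\Big)\ge L_\theta\,\omega(\|a-b\|)\qquad\forall a,b\in U,\ a\ne b.\tag{3}$$
We say that $f$ is *convex of finite order* if every point of $\operatorname{int}K$ is the centre of a ball on which $f$ has modulus $ms^r$, for some $m>0$ and $r\ge2$.

In the next two examples $C=L^p_+(0,1)$ and $f(x)=\varphi(x,\cdot)$.

**Example 2.1** Let $K=[-2,2]^2$ and $\varphi(x,t)=\|x-a(t)\|^2$, where $a(t)=(\cos2\pi t,\sin2\pi t)$. The minimizer of $f_\theta$ is the barycentre $\int\theta a/\int\theta$, and these barycentres form the open unit disc. Each point $a(t_0)$ is a weak solution, since any other point is farther from $a(t)$ for $t$ near $t_0$. Hence the whole unit circle is exceptional.

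**Example 2.2** Let $K=[0,1]^2$, with $\varphi(x,t)=tx_1-x_2$ for $t\le1/2$ and $\varphi(x,t)=x_2$ for $t>1/2$. No function $\varphi(v,\cdot)$, $v\in\mathbb R^2$, is a.e. positive, and every $f_\theta$ is a nonzero linear function. Hence every interior point of $K$ is exceptional.

**Lemma 2.1** *For every $y\in\operatorname{int}K$, at least one of the following holds:*

(a) *for every $\theta_0\in\Theta$, the point $y$ minimizes $f_\theta$ on $K$ for some $\theta\in\theta_0+C^*$;*

(b) *there is a unit vector $d$ such that $f_\theta(y+sd)\ge f_\theta(y)$ whenever $\theta\in\Theta$, $s\ge0$ and $y+sd\in K$.*

**Proof** Each subdifferential $\partial f_\theta(y)$ is nonempty. Their union $\Gamma$ over $\theta\in\Theta$ is convex and invariant under multiplication by positive scalars.

Suppose that $\Gamma=\mathbb R^n$. Choose $\xi\in\partial f_{\theta_0}(y)$ and then $\theta_1\in\Theta$ with $-\xi\in\partial f_{\theta_1}(y)$. We obtain $0\in\partial f_{\theta_0+\theta_1}(y)$, which gives (a).

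Otherwise there is a unit vector $d$ with $\langle\xi,d\rangle\ge0$ for all $\xi\in\Gamma$, and the subgradient inequality gives (b). □

## 3 Linear Separation at Almost Every Parameter

Fix a ball $U=B(\bar x,2\rho)\subseteq K$ on which $f$ has modulus $ms^r$. For $a,b\in U$, write $a\preceq b$ if $f_\theta(a)\le f_\theta(b)$ for all $\theta\in\Theta$. This relation is reflexive, transitive and closed. The sets
$$H(b):=\{a\in U:a\preceq b\}$$
are compact and convex.

**Lemma 3.1** *Let $a\preceq b$.*

(i) *If $s\ge0$ and $c=b+s(b-a)\in U$, then $b\preceq c$.*

(ii) *Suppose that $a\ne b$, and put $z=(a+b)/2$ and $\delta=m\|a-b\|^r$. Then $b$ is not a weak solution, $U\cap B(z,\delta)\subseteq H(b)$, and $z\preceq b'$ for all $b'\in U\cap B(b,\delta)$.*

**Proof** Part (i) follows from the convexity of each $f_\theta$. By (3), $f_\theta(z)\le f_\theta(b)-L_\theta\delta$ for all $\theta\in\Theta$. Together with (1) and the Lipschitz bound, this gives (ii). □

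For $\ell>0$ and $p,y\in U$, define
$$v_\ell(p):=|H(p)\cap B(p,\ell)|,\qquad
\Phi_\ell(y):=\int_{\{p\in U:\ v_\ell(p)>0\}}\frac{\mathbf 1_{H(p)\cap B(p,\ell)}(y)}{v_\ell(p)}\,dp .$$
Both functions are Borel, because $\preceq$ is closed. In words, each $p$ spreads unit mass over the nearby points that are at least as good as $p$, and $\Phi_\ell(y)$ is the mass received by $y$.

**Lemma 3.2** *Let $y\in B(\bar x,\rho)$ and $0<6\ell\le\rho$. Let $x\in B(y,\ell)$ satisfy $y\preceq x$, and suppose that $Z:=H(x)\cap B(y,\ell)$ has positive measure. Then there is $x'\in B(y,6\ell)$ with $x\preceq x'$ such that*
$$\Phi_{3\ell}(y)\ge6^{-n}\,\frac{|Z|}{|Z'|},\qquad\text{where }Z':=H(x')\cap B(y,6\ell)\supseteq Z.$$

**Proof** We start with a standard averaging argument (cf. [16]). The set $\Delta_c:=\{w:c\pm w\in Z\}$ is empty for $c\notin Z$, and a change of variables gives $\int|\Delta_c|\,dc=2^{-n}|Z|^2$. Hence we can fix $c\in Z$ with $|\Delta_c|\ge2^{-n}|Z|$. Put
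$$x':=3x-2c,\qquad A:=2x-c+\tfrac13\Delta_c .$$
Then $\|x'-y\|\le5\ell$ and $|A|\ge6^{-n}|Z|$. Since $c\preceq x$, Lemma 3.1(i) gives $x\preceq x'$.

Let $p=2x-c+w/3\in A$, with $w\in\Delta_c$. We write $p$ in two ways:
$$p=2x-(c-w/3)=\tfrac23x'+\tfrac13(c+w).$$
Since $c-w/3\in Z$, the first expression gives $\|p-y\|\le3\ell$ and $x\preceq p$. Since $c+w\in Z\subseteq H(x')$, the second gives $p\preceq x'$. By transitivity,
$$y\in H(p)\cap B(p,3\ell)\subseteq Z'.$$
Moreover, $H(p)$ is convex and contains both $p$ and $Z$, so $v_{3\ell}(p)>0$. Thus the integrand defining $\Phi_{3\ell}(y)$ is at least $1/|Z'|$ on $A$. □

**Theorem 3.1** *Let $f$ be convex of finite order. Then there is a Lebesgue null set outside which every weak solution $y$ has the following property: for every $\theta_0\in\Theta$, the point $y$ minimizes $f_\theta$ on $K$ for some $\theta\in\theta_0+C^*$. In particular, the exceptional solutions form a null set.*

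**Proof** The boundary of $K$ is null, and $\operatorname{int}K$ is covered by countably many balls $B(\bar x,\rho)$ as above. Fix one of them. Let $X$ be the set of points $y\in B(\bar x,\rho)$ such that

- $H(y)=\{y\}$, and
- there is a unit vector $d$ with $y\preceq y+sd$ for all $s\in[0,\rho]$.

By Lemmas 2.1 and 3.1(ii), it suffices to prove that $|X|=0$.

The first condition is closed by the last assertion of Lemma 3.1(ii). The second is closed because $\preceq$ is closed and the unit sphere is compact. Hence $X$ is compact. We may assume it is nonempty, and then
$$\varepsilon(\ell):=|\{p:0<\operatorname{dist}(p,X)\le\ell\}|\to0\qquad\text{as }\ell\to0.$$

If $v_\ell(p)>0$, then $p\notin X$. Therefore Tonelli's theorem gives
$$\int_X\Phi_\ell(y)\,dy=\int_{\{v_\ell>0\}}\frac{|X\cap H(p)\cap B(p,\ell)|}{v_\ell(p)}\,dp\le\varepsilon(\ell).\tag{4}$$

We now bound an average of the functions $\Phi_\ell$ from below. Put $\ell_j:=6^{j-2N}$ for $0\le j\le N$, where $N$ is so large that $\ell_N\le\rho$ and $m\ell_0^r\le\ell_0/2$. Fix $y\in X$ with its direction $d$, and let $x_0:=y+\ell_0d$. By Lemma 3.1(ii), the set $Z_0:=H(x_0)\cap B(y,\ell_0)$ contains a ball of radius $m\ell_0^r$.

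Repeated use of Lemma 3.2 yields points $x_0\preceq x_1\preceq\dots\preceq x_N$ such that the sets $Z_j:=H(x_j)\cap B(y,\ell_j)$ satisfy
$$\Phi_{3\ell_j}(y)\ge6^{-n}\,|Z_j|/|Z_{j+1}|\qquad(0\le j<N).$$
By the inequality between the arithmetic and geometric means,
$$\frac1N\sum_{j=0}^{N-1}\Phi_{3\ell_j}(y)\ge6^{-n}\Big(\frac{|Z_0|}{|Z_N|}\Big)^{1/N}\ge6^{-n}\Big(\frac{m\ell_0^r}{\ell_N}\Big)^{n/N}=m^{n/N}6^{-2nr}.$$

The outer inequality holds at every $y\in X$ and does not involve the choice of the $x_j$. Integrating it over $X$ and using (4), we obtain
$$m^{n/N}6^{-2nr}\,|X|\le\varepsilon(6^{-N}).$$
Letting $N\to\infty$ gives $|X|=0$. □

**Remark 3.1** If $\theta_0$ is positive on $C\setminus\{0\}$, so is every $\theta\in\theta_0+C^*$. When such a $\theta_0$ exists, Theorem 3.1 therefore provides a strictly positive multiplier at almost every weak solution.

## 4 Exceptional Sets of Positive Measure

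A *cell* is a nondegenerate compact trapezoid in $\mathbb R^2$ with two horizontal sides. Its *rulings* are the segments joining points that divide these two sides in the same ratio. For $x$ in a cell $P$, let $(\sigma_P(x),1)$ be the direction of the ruling through $x$.

Given $\nu\in\mathbb N$ and $\eta\in(0,1/3)$, we subdivide $P$ as follows. Let $a_0,\dots,a_\nu$ and $b_0,\dots,b_\nu$ divide its lower and upper sides into equal parts, from left to right. The segments $[a_i,b_i]$ and $[a_{i-1},b_i]$ cut $P$ into $2\nu$ triangles. Each triangle has a horizontal side $[p_0,p_1]$ and an opposite vertex $v$, and its interior contains the cell
$$Q:=\big\{v+s\big((1-u)p_0+up_1-v\big):\ \eta\le s\le1-\eta^2,\ \ \eta^2\le u\le1-\eta^2\big\}.$$
We call these cells the *children* of $P$. They are disjoint and ordered from left to right. They have the following properties.

- Their total area is $\big((1-\eta^2)^2-\eta^2\big)(1-2\eta^2)|P|\ge(1-5\eta^2)|P|$.
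- The height of a child is at most $1-\eta$ times that of $P$. Its longer horizontal side is at most $1/\nu$ times that of $P$.
- The rulings of $Q$ lie on lines through $v$, and $|\sigma_Q-\sigma_P|\le c_P/\nu$ on $Q$, with $c_P$ depending only on $P$.

For the last estimate, note that the lines of both rulings through a point of $Q$ meet $[a_{i-1},a_i]$ and $[b_{i-1},b_i]$ for the same $i$. The subdivision thus reduces heights by a proportion $\eta$, while the proportion of area lost is only $O(\eta^2)$.

**Lemma 4.1** *For each child $Q$ of $P$ there are nonnegative convex functions $g_Q^+,g_Q^-\in C^\infty(\mathbb R^2)$ such that*
$$\langle\nabla g_Q^\pm(x),(\sigma_Q(x),1)\rangle>0\qquad\forall x\in Q.\tag{5}$$
*Moreover, $g_Q^+$ vanishes on the children to the left of $Q$, and $g_Q^-$ vanishes on those to its right.*

**Proof** We construct $g^+_Q$; the other function is obtained by exchanging left and right. Let $\lambda$ be an affine function that vanishes on the left side of the triangle containing $Q$ and is positive on $Q$. Then $\lambda(v)=0$. For some $\delta>0$ we have $\lambda+\delta<0$ on all children to the left of $Q$.

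If $v$ is on the lower side of $P$, then $(\sigma_Q(x),1)$ is a positive multiple of $x-v$. In this case $g:=(\lambda_+)^2$ satisfies (5).

Otherwise $(\sigma_Q(x),1)$ is a positive multiple of $v-x$. For an integer $M\ge2$, put
$$g(x):=\frac{(\lambda(x)+\delta)_+^M}{(v_2-x_2)^{M-1}}\qquad(x_2<v_2).$$
This function is $C^1$ and convex, being the perspective of $s\mapsto s_+^M$ composed with an affine map. On $Q$,
$$\frac{\langle\nabla g(x),v-x\rangle}{g(x)}=\frac{M\delta}{\lambda(x)+\delta}-1,$$
so (5) holds for large $M$. All children lie in the interior of a compact convex subset $D$ of the half-plane $\{x_2<v_2\}$. Replace $g$ by the supremum of $0$ and its tangent planes at the points of $D$. The result is finite and convex on $\mathbb R^2$ and is unchanged on $D$.

In both cases $g$ is $C^1$ near $Q$ and vanishes near the children to its left. Convolution with a nonnegative mollifier of sufficiently small support gives $g_Q^+$. □

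**Proposition 4.1** *Let $\varepsilon>0$. There are families of cells $\mathcal Q_0=\{[0,1]^2\},\mathcal Q_1,\dots$, each consisting of the children of the cells in the preceding one, with the following properties. Put $E:=\bigcap_k\bigcup_{Q\in\mathcal Q_k}Q$.*

(i) *$E\subseteq(0,1)^2$, $|E|>1-\varepsilon$, and $\max_{Q\in\mathcal Q_k}\operatorname{diam}Q\to0$.*

(ii) *There is a continuous $\sigma:E\to[-\frac12,\frac12]$ such that $\langle\nabla g^\pm_Q,(\sigma,1)\rangle>0$ on $E\cap Q$ for all $Q\in\mathcal Q_k$ and $k\ge1$.*

**Proof** Fix $\eta\in(0,1/3)$ with $9\eta^2<\varepsilon$. Let $\sigma_k$ denote the function equal to $\sigma_Q$ on each $Q\in\mathcal Q_k$. Thus $\sigma_0=0$. Put $\delta_0:=1/4$.

Given $\mathcal Q_{k-1}$ and $\delta_{k-1}$, subdivide with parameters $\eta/k$ and $\nu_k\ge2$, where $\nu_k$ is so large that $|\sigma_k-\sigma_{k-1}|\le\delta_{k-1}$ on the new cells. Next choose $0<\delta_k\le\delta_{k-1}/2$ so small that the finitely many inequalities (5), for $Q\in\mathcal Q_k$, persist when $\sigma_Q(x)$ is changed by at most $2\delta_k$.

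The functions $\sigma_k$ satisfy $|\sigma_k|\le1/2$ and converge uniformly on $E$ to a continuous $\sigma$ with $|\sigma-\sigma_k|\le2\delta_k$. This proves (ii).

For (i), we have $|E|\ge1-5\eta^2\sum_k k^{-2}>1-\varepsilon$. A cell of $\mathcal Q_k$ has diameter at most $2^{-k}+2\prod_{j\le k}(1-\eta/j)$, which tends to $0$. □

Now let $n\ge2$, and regard functions of $(x_1,x_2)$ as functions on $\mathbb R^n$. Put
$$\widehat E:=E\times[0,1]^{n-2},\qquad d(x):=(\sigma(x_1,x_2),1,0,\dots,0)\quad(x\in\widehat E).$$
A *box of generation $k\ge1$* is a set $Q\times J$, where $Q\in\mathcal Q_k$ and $J\subseteq[0,1]^{n-2}$ is a closed dyadic cube of side $2^{-k}$. For $n=2$ the factor $J$ is omitted.

**Lemma 4.2** *For every box $S$ there is a nonnegative convex $G_S\in C^\infty(\mathbb R^n)$ such that:*

(i) *$G_S=0$ on $S$;*

(ii) *$\langle\nabla G_S,d\rangle\ge0$ on $\widehat E$;*

(iii) *$G_S(x)>0$ and $\nabla^2G_S(x)$ is positive definite whenever $\operatorname{dist}(x,S)>7\operatorname{diam}S$.*

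**Proof** Let $S=Q\times J$ have generation $k$ and diameter $D$. Choose $q\in S$ and put $c:=q-(0,3D,0,\dots,0)$. Let $\chi\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\chi''>0$ on $(0,\infty)$. The convex function
$$\psi(x):=\chi(\|x-c\|^2-16D^2)$$
satisfies (i) and (iii). It also satisfies (ii) at the points of $\widehat E$ lying over $Q$, since $\langle x-c,d(x)\rangle\ge3D-D-D/2>0$ there.

Let $Q=Q_k\subseteq Q_{k-1}\subseteq\dots\subseteq Q_1$, with $Q_i\in\mathcal Q_i$. List the siblings of $Q_k$, then those of $Q_{k-1}$, and so on. Within the group belonging to $Q_i$, list them in nondecreasing order of the number of siblings separating them from $Q_i$. The resulting cells $P_1,\dots,P_N$ cover $E\setminus Q$.

For $P_j$ in the group of $Q_i$, put $g_j:=g^+_{P_j}$ if $P_j$ lies to the right of $Q_i$, and $g_j:=g^-_{P_j}$ otherwise. By Lemma 4.1, $g_j$ vanishes on $Q\cup P_1\cup\dots\cup P_{j-1}$. So does its gradient, since $g_j\ge0$.

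By Proposition 4.1(ii) and compactness, we can choose $M_1,M_2,\dots,M_N>0$ successively so that $\psi+\sum_{i\le j}M_ig_i$ has positive derivative along $d$ at the points of $\widehat E$ lying over $P_j$. Later terms do not change the gradient there. Hence $G_S:=\psi+\sum_jM_jg_j$ has the required properties. □

**Theorem 4.1** *Let $n\ge2$, $\varepsilon>0$ and $K=[0,1]^n$. There is $\varphi\in C^\infty(\mathbb R^n\times[0,1])$, strictly convex in $x$ for every $t$, with the following property. For $1\le p<\infty$ and $C=L^p_+(0,1)$, the mapping $f(x):=\varphi(x,\cdot)$ has a modulus on $K$, and the exceptional solutions include a set of measure greater than $1-\varepsilon$.*

**Proof** Assign to each box $S$ a nondegenerate closed interval $I_S\subseteq[0,1]$. Do this so that the intervals of generation $k$ are disjoint and have total length at most $2^{-k}$, and so that $I_{S'}\subseteq I_S$ whenever $S'\subseteq S$. The points belonging to an interval of every generation form a compact null set $T_0$.

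Choose a smooth $\zeta\ge0$ on $[0,1]$ whose zero set is $T_0$. Choose smooth functions $\beta_S\ge0$ equal to $1$ on $I_S$ and to $0$ on the other intervals of the same generation. Let
$$h(x):=\|x-(\tfrac12,-1,0,\dots,0)\|^2,$$
so that $\langle\nabla h,d\rangle>0$ on $\widehat E$. Define
$$\varphi(x,t):=\zeta(t)h(x)+\sum_{k\ge1}\gamma_k\sum_{S\text{ of generation }k}\beta_S(t)\,G_S(x).$$
Here $\gamma_k>0$ is so small that the $k$th term and its derivatives of order at most $k$ are bounded by $2^{-k}$ on $[-k,k]^n\times[0,1]$. Then $\varphi$ is $C^\infty$.

For $t\notin T_0$, the function $\varphi(\cdot,t)$ is strongly convex, and Lemma 4.2(ii) gives
$$\langle\nabla_x\varphi(y,t),d(y)\rangle>0\qquad\forall y\in\widehat E,\ t\notin T_0.\tag{6}$$

Each $t\in T_0$ determines boxes $S_1\supseteq S_2\supseteq\cdots$ shrinking to a point $y\in\widehat E$, and then $\varphi(\cdot,t)=\sum_k\gamma_kG_{S_k}$. This function vanishes at $y$. At every other point it is positive and has a positive definite Hessian. In particular it is strictly convex. Every $y\in\widehat E$ arises in this way from some $t_y\in T_0$, so
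$$\varphi(x,t_y)>\varphi(y,t_y)\qquad\forall x\ne y.\tag{7}$$

Let $y\in\widehat E\cap\operatorname{int}K$; these points form a set of measure $|E|>1-\varepsilon$. For each $x\ne y$, inequality (7) persists for $t$ near $t_y$, so $f(y)-f(x)\notin C$. Thus $y$ is a weak solution. For every $\theta\in\Theta$, (6) gives
$$\langle\nabla f_\theta(y),d(y)\rangle=\int_0^1\theta(t)\langle\nabla_x\varphi(y,t),d(y)\rangle\,dt>0.$$
Hence $y$ minimizes no $f_\theta$, and $y$ is exceptional.

Finally, let $L$ be a common Lipschitz constant of the functions $\varphi(\cdot,t)$ on $K$. For $0<s\le\sqrt n$, let $L\omega(s)$ be the minimum of
$$\tfrac12\varphi(a,t)+\tfrac12\varphi(b,t)-\varphi\big(\tfrac{a+b}2,t\big)$$
over $t\in[0,1]$ and $a,b\in K$ with $\|a-b\|=s$. It is positive by compactness, and (3) holds with $L_\theta=L\int\theta$. □

The lattice structure of $L^p$ is not essential. We say that $C$ *has no order unit* if, for each $u\in C$, there is $c\in C$ such that $su-c\notin C$ for all $s>0$.

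**Theorem 4.2** *Let $\mathcal Y$ be a Banach space, and let $C$ be a closed convex cone with nonempty quasi interior and no order unit. The last condition holds, in particular, if $C-C=\mathcal Y$ and $\operatorname{int}C=\emptyset$.*

*For $n\ge2$ and $\varepsilon>0$, there is a $C$-convex mapping $f$ of class $C^\infty$, having a modulus on $K=[0,1]^n$, whose exceptional solutions include a set of measure greater than $1-\varepsilon$. Moreover, every $f_\theta$, $\theta\in\Theta$, is strongly convex.*

**Proof** If $C-C=\mathcal Y$, an order unit is an algebraically interior point of $C$, hence an interior point by Baire's theorem. This proves the second sentence.

We construct $c_j\in C$ for $j\ge1$ and $\theta_j\in\Theta$ for $j\ge2$, starting with $c_1\in\operatorname{qi}C$. At step $j\ge2$, put $u:=c_1+\dots+c_{j-1}$ and take $c\in C$ with $su-c\notin C$ for all $s>0$. Let $c_j$ be a positive multiple of $c$ so small that
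$$\|c_j\|\le2^{-j},\qquad\langle\theta_i,c_j\rangle\le\frac{2^{-j}}{2i}\langle\theta_i,c_i\rangle\quad(2\le i<j).$$
Since $2ju-c_j\notin C$, there is $\theta_j\in\Theta$ with $2j\langle\theta_j,u\rangle<\langle\theta_j,c_j\rangle$. Consequently,
$$\langle\theta_j,c_j\rangle>0,\qquad\sum_{i\ne j}\langle\theta_j,c_i\rangle\le\frac1j\langle\theta_j,c_j\rangle\qquad(j\ge2).\tag{8}$$

Take $\varphi$ and $T_0$ from the preceding proof. Let $(t_j)$ be a sequence in $[0,1]\setminus T_0$ that is dense in $[0,1]$, and put
$$f(x):=\sum_j\varphi(x,t_j)\,c_j .$$
This mapping is $C^\infty$ and $C$-convex. It satisfies (3) with the same $\omega$ as before and $L_\theta=L\sum_j\langle\theta,c_j\rangle$. Since $\langle\theta,c_1\rangle>0$, each $f_\theta$ is strongly convex and, by (6), has no stationary point in $\widehat E$.

It remains to check that each $y\in\widehat E$ is a weak solution. Let $x\in K\setminus\{y\}$. By (7), there is $\gamma>0$ such that $\varphi(x,t_j)-\varphi(y,t_j)\ge\gamma$ for infinitely many $j$. For large such $j$, (8) gives
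$$\langle\theta_j,f(x)-f(y)\rangle\ge\Big(\gamma-\frac{L\|x-y\|}j\Big)\langle\theta_j,c_j\rangle>0 .$$
Hence $f(y)-f(x)\notin C$. □

**Remark 4.1** If $\operatorname{int}C\ne\emptyset$, the classical separation theorem shows that there are no exceptional solutions. Therefore, for $n\ge2$ and a closed generating cone with nonempty quasi interior in a Banach space, all strictly convex problems have null exceptional sets iff the cone has nonempty interior.

## 5 Applications

### 5.1 Applications to Time-Dependent Criteria

Theorem 3.1 yields a theorem of the alternative with a multiplier in $L^q$ and no hypothesis on the extended image.

**Corollary 5.1** *Let $1\le p<\infty$ and $1/p+1/q=1$. Let $\varphi:K\times[0,1]\to\mathbb R$ satisfy $\varphi(x,\cdot)\in L^p$ for all $x\in K$. Suppose that there are $m>0$, $r\ge2$ and a positive function $L\in L^p$ such that each $\varphi(\cdot,t)$ is convex, $L(t)$-Lipschitz, and satisfies*
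$$\tfrac12\varphi(a,t)+\tfrac12\varphi(b,t)-\varphi\big(\tfrac{a+b}2,t\big)\ge mL(t)\|a-b\|^r\qquad\forall a,b\in K.$$
*Then, for almost every $y\in K$, exactly one of the following holds:*

(a) *some $x\in K$ satisfies $\varphi(x,t)<\varphi(y,t)$ for a.e. $t$;*

(b) *$y$ minimizes $\int_0^1\theta(t)\varphi(\cdot,t)\,dt$ on $K$ for some $\theta\in L^q$ with $\theta\ge1$.*

**Proof** The two statements exclude each other. Condition (3) holds with $L_\theta=\int\theta L$, so Theorem 3.1 applies with $\theta_0=1$. □

For bounded $K$, this covers the quadratic regularization $\varphi(x,t)=\|x\|^2+\varphi_0(x,t)$ of any uniformly Lipschitz family of convex, possibly nonsmooth, criteria with $\varphi_0(x,\cdot)\in L^p$.

### 5.2 Applications to Vector Variational Inequalities

Let $T(y):\mathbb R^n\to\mathcal Y$ be linear for each $y\in K$. Replace $F$ in (2) by $F(x;y):=T(y)(y-x)$, and define weak and exceptional solutions as before. Let $T_\theta(y)\in\mathbb R^n$ represent the functional $\langle\theta,T(y)\,\cdot\,\rangle$. At an interior point $y$, linear separation means that $T_\theta(y)=0$ for some $\theta\in\Theta$.

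If the condition numbers are bounded, an elementary argument gives more than measure zero.

**Proposition 5.1** *Suppose that there are $\kappa\ge1$ and numbers $m_\theta>0$ such that each $T_\theta$, $\theta\in\Theta$, is $m_\theta$-strongly monotone and $\kappa m_\theta$-Lipschitz on $\operatorname{int}K$. Then the exceptional solutions in $\operatorname{int}K$ lie on finitely many Lipschitz graphs over hyperplanes.*

*The same conclusion holds for system (2) if every $f_\theta$ is differentiable on $\operatorname{int}K$ and the maps $T_\theta:=\nabla f_\theta$ satisfy these assumptions.*

**Proof** Let $y\in\operatorname{int}K$ be exceptional. The convex set $\{T_\theta(y):\theta\in\Theta\}$ omits $0$, so there is a unit vector $d_y$ with $\langle T_\theta(y),d_y\rangle\ge0$ for all $\theta\in\Theta$.

Consider the open set of points $z=y+su\in\operatorname{int}K$ with $s>0$, $\|u\|=1$ and $\|u-d_y\|<1/\kappa$. On this set,
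$$\langle T_\theta(z),d_y\rangle\ge\langle T_\theta(z)-T_\theta(y),d_y\rangle\ge m_\theta s\,(1-\kappa\|u-d_y\|)>0\qquad\forall\theta\in\Theta.$$
By (1), in either problem $x=z-\tau d_y$ solves the system at $z$ for small $\tau>0$. Hence no such $z$ is a weak solution.

Choose a finite $1/(2\kappa)$-net $\{u_i\}$ of the unit sphere. Let $X_i$ consist of the interior exceptional solutions with $\|d_y-u_i\|\le1/(2\kappa)$. For distinct $y,z\in X_i$, the vector $(z-y)/\|z-y\|$ is at distance at least $1/(2\kappa)$ from both $u_i$ and $-u_i$. Thus $X_i$ is the graph of a Lipschitz function on a subset of $u_i^\perp$, and this function has a Lipschitz extension to $u_i^\perp$. □

Example 2.1 shows that a whole hypersurface of exceptional solutions can occur under these assumptions.

## 6 Conclusions

For vector problems on $\mathbb R^n$ that are convex of finite order, the quasi interior hypothesis of [3] holds automatically at almost every weak solution, whatever the image space. For $n\ge2$ this fails under an arbitrary positive modulus of convexity, even for smooth $L^p$-valued problems. We have not determined the exact threshold between these two classes of moduli, nor whether convexity of finite order forces the exceptional set to have Hausdorff dimension less than $n$.
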